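\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\begin{center}
{\Large \textbf{Minimax optimal kernel-based test for joint independence of noisy functional variables}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We consider $d$ random curves that lie in a Sobolev ellipsoid of smoothness $s$, have an otherwise arbitrary joint distribution, and are observed in Gaussian white noise of fixed level. We prove that the minimax separation rate in total variation for testing joint independence of the observed variables is exactly $n^{-2s/(4s+1)}$, for all $d\geq2$ and $s>0$. This is the rate for testing that the mean of a single curve is zero, so that arbitrary nonlinear dependence between infinite-dimensional variables does not even cost a logarithm. The rate is attained by a permutation-free, asymptotically normal statistic whose kernel is learnt from the data. The best kernel fixed in advance loses a factor that exceeds every power of $\log n$, and we find the order of its logarithm. The same construction estimates the whole distribution at the optimal rate $n^{-s/(2s+1)}$, and the mutual information at the rate $n^{-1/2}$ when $s\geq1/2$.

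\vskip 6mm

\noindent 1. INTRODUCTION

\vskip 3mm

\noindent Causal models and independent component models for functional data assume that several random curves are jointly independent, and this cannot be checked pair by pair. Pfister et al. (2018) measured joint dependence by the $d$-variable Hilbert-Schmidt independence criterion ($d$HSIC), whose estimator has a weighted chi-square limit under the null hypothesis. Manfoumbi Djonguet and Nkiet (2022) reweighted this estimator so as to obtain a normal limit, and applied the resulting test to curves. Other normal calibrations are due to Shekhar et al. (2023), Liu et al. (2025) and Laumann et al. (2026), and kernel independence tests were further developed by Laumann et al. (2023) and Diz-Castro et al. (2026). To our knowledge, none of these works determines how much dependence between curves can be detected when dependence is measured without reference to a kernel, for instance by total variation or mutual information. For vectors of total dimension $p$ with a density of smoothness $r$, the minimax rate in $L^2$ distance is $n^{-2r/(4r+p)}$, and Gaussian kernels attain it (Li and Yuan (2019), Albert et al. (2022)). This exponent vanishes as $p$ grows. The theory of Berrett et al. (2021) covers infinite-dimensional spaces, but under conditions on the coefficients of a bounded density in a given basis, whereas in functional data analysis it is the curves that are assumed to be smooth.

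In this paper we solve the problem for smooth curves observed in Gaussian noise. Apart from its support, nothing is assumed about the distribution of the curves. The minimax rate turns out to be the classical rate for detecting a single deterministic signal (Ingster and Suslina (2003)). In contrast with the finite-dimensional case, no kernel chosen in advance has a sufficient signal-to-noise ratio at this rate. Our main tool is an approximation result. After a principal component analysis in each dyadic frequency band, $O(N)$ Hermite polynomials approximate the density of the observations within $O(N^{-s})$, which is the accuracy that $N$ basis functions give for one curve.

Several ingredients are borrowed. Delaigle and Meister (2021) used Hermite expansions to estimate the density of curves contaminated by Wiener processes, and obtained polynomial rates under a different regularity condition. The comparison of Gaussian mixtures through their moments follows Wu and Yang (2020), and Doss et al. (2023) combined it with principal components for mixtures with a bounded number of atoms. Kernels built from a covariance operator were proposed by Wynne and Duncan (2022). Our statistic has the cross form of Kim and Ramdas (2024) and Shekhar et al. (2023).

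The model is described in Section 2. Section 3 contains the test and the main results, and Section 4 compares it with tests based on $d$HSIC. Section 5 gathers the proofs.

\vskip 4mm

\noindent 2. MODEL AND JOINT INDEPENDENCE PROPERTY

\vskip 3mm

\noindent Let $d\geq2$, $s>0$ and $R>0$. Given an orthonormal basis $(\varphi_j)_{j\geq1}$ of $L^2([0,1])$, consider the compact set
\[
\mathcal{E}=\Big\{z\in L^2([0,1]):\ \sum_{j\geq1}j^{2s}\langle z,\varphi_j\rangle^2\leq R^2\Big\}.
\]
We observe an i.i.d. sample $X_1,\dots,X_n$ of $X=(X^{(1)},\dots,X^{(d)})$, where
\[
X^{(\ell)}(t)=\int_0^tZ^{(\ell)}(u)\,du+W^{(\ell)}(t),\qquad t\in[0,1].
\]
The assumptions are the following.

\bigskip
\noindent $(\mathscr{A}_1):$ The distribution $\mu$ of $Z=(Z^{(1)},\dots,Z^{(d)})$ belongs to the set $\mathcal{M}$ of all Borel probability measures on $\mathcal{E}^d$.

\medskip
\noindent $(\mathscr{A}_2):$ $W^{(1)},\dots,W^{(d)}$ are standard Brownian motions, independent of each other and of $Z$.

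\bigskip
\noindent Another known noise level only rescales $R$. We put
\[
M=dR^2,\qquad \kappa=\frac{2s}{4s+1},\qquad \rho_n=n^{-\kappa}.
\]
Unless otherwise stated, $C$ and $c$ are positive constants that depend only on $(d,s,R)$ and may change from line to line.

We identify $X$ with its coordinates $X_{\ell j}=\int\varphi_j\,dX^{(\ell)}$. They are the coordinates of $Z$ in $\mathcal{H}=L^2([0,1])^d$ plus independent standard normal variables. Let $\gamma$ be the distribution of the noise and $\Vert\cdot\Vert_q$ the norm of $L^q(\gamma)$. The distribution $P_\mu$ of $X$ has the density
\[
p_\mu(x)=\int\exp\big(\langle z,x\rangle-\Vert z\Vert^2/2\big)\,d\mu(z)
\]
with respect to $\gamma$, where $\langle z,x\rangle=\sum_{\ell,j}z_{\ell j}x_{\ell j}$. The product of the distributions of $X^{(1)},\dots,X^{(d)}$ is $Q_\mu=P_{\mu^\otimes}$, where $\mu^\otimes\in\mathcal{M}$ is the product of the marginals of $\mu$. We test
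\[
\mathscr{H}_0:\ P_\mu=Q_\mu\qquad\textrm{against}\qquad\mathscr{H}_1:\ P_\mu\neq Q_\mu.
\]
Dividing characteristic functions shows that $\mathscr{H}_0$ is also equivalent to the joint independence of $Z^{(1)},\dots,Z^{(d)}$.

We denote by $\TV(\mu)$ the total variation distance between $P_\mu$ and $Q_\mu$, by $I(\mu)=\mathrm{KL}(P_\mu,Q_\mu)$ the mutual information (or total correlation), and we put $\chi^2(\mu)=\chi^2(P_\mu,Q_\mu)$. These quantities satisfy
\begin{equation}\label{div}
2\,\TV(\mu)^2\leq I(\mu)\leq\chi^2(\mu).
\end{equation}
For a kernel $K$ we write
\[
D_K(\mu)=\iint K(x,x')\,d(P_\mu-Q_\mu)(x)\,d(P_\mu-Q_\mu)(x').
\]
This is $d$HSIC when $K$ is a product of $d$ kernels, one for each variable.

Let $(u_i)$ be an orthonormal basis of $\mathcal{H}$ and $H_k$ the monic Hermite polynomials. For a finitely supported multi-index $\beta$, put
\[
h_\beta(x)=\prod_i\frac{H_{\beta_i}(\langle u_i,x\rangle)}{\sqrt{\beta_i!}},\qquad |\beta|=\sum_i\beta_i.
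\]
These functions form an orthonormal basis of $L^2(\gamma)$, in which $p_\mu$ has the coefficients
\begin{equation}\label{coef}
c_\beta(\mu)=\int h_\beta\,dP_\mu=\int\prod_i\frac{\langle u_i,z\rangle^{\beta_i}}{\sqrt{\beta_i!}}\,d\mu(z).
\end{equation}
We set $\Delta_\beta=c_\beta(\mu)-c_\beta(\mu^\otimes)$; note that $\Delta_0=0$.

\vskip 4mm

\noindent 3. DATA-DRIVEN KERNEL AND MINIMAX OPTIMALITY

\vskip 3mm

\noindent Let $n\geq2d+3$ and $m=\lfloor n/(2d+3)\rfloor$. Fix an integer $J\geq0$ such that
\begin{equation}\label{J}
2^{(4s+1)J}\leq m,
\end{equation}
and put $N=4^J$. For the test we take the largest such $J$. The kernel is built from $X_1,\dots,X_m$, which we call the pilot sample.

For $a\geq0$, let $\mathcal{H}_{\ell a}$ be the subspace of $\mathcal{H}$ corresponding to the variable $\ell$ and to the frequencies $2^a\leq j<2^{a+1}$. We call $a$ its level and put
\[
b_a=\max\{0,\min(a,J-a)\}.
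\]
For $a\leq J$, let $\widehat S_{\ell a}$ be the uncentred empirical second moment matrix of these $2^a$ coordinates in the pilot sample. Let $V^+_{\ell a}$ be the span of its $\lfloor2^{a/2}\rfloor$ leading eigenvectors, and $V^-_{\ell a}$ the orthogonal complement of $V^+_{\ell a}$ in $\mathcal{H}_{\ell a}$. For $a>J$, we only define $V^-_{\ell a}=\mathcal{H}_{\ell a}$. The spaces $V^+_{\ell a}$ and $V^-_{\ell a}$ are called the principal and the residual cells, and $a_V$ denotes the level of a cell $V$. We take for $(u_i)$ a union of orthonormal bases of the cells.

A type is a nonzero, finitely supported family $\tau=(\tau_V)$ of nonnegative integers indexed by the labels $(\ell,a,\pm)$ of the cells. A multi-index $\beta$ has type $\tau$ if $\sum_{i:u_i\in V}\beta_i=\tau_V$ for every $V$. We put
\[
k(\tau)=\sum_V\tau_V,\qquad a(\tau)=\sum_V\tau_Va_V.
\]
Let $b^+(\tau)$ be the maximum of $b_{a_V}$ over the principal cells with $\tau_V>0$, and $b^-(\tau)$ the same maximum over the residual cells, an empty maximum being $0$. The numbers
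\[
N_\tau=2^{a(\tau)-b^+(\tau)/2},\qquad \varepsilon_\tau=\frac{2^{-2sa(\tau)-b^-(\tau)/2}}{k(\tau)!}
\]
will control, respectively, how many coefficients have type $\tau$ and the sum of their squares. We retain $\tau$ if $N_\tau\leq N^{2s+1}\varepsilon_\tau$. With $\mathcal{B}$ the set of multi-indices whose type is retained, our kernel is
\begin{equation}\label{kernel}
K(x,x')=\sum_{\beta\in\mathcal{B}}3^{|\beta|}h_\beta(x)h_\beta(x').
\end{equation}
Lemma \ref{approx} will show that $\mathcal{B}$ has at most $CN$ elements. The terms of a given type add up to a product of $d$ kernels, so that $D_K$ is a sum of criteria of $d$HSIC form.

From the remaining observations we form $2m$ disjoint groups of size $d+1$. In the $i$-th group, $Y_i$ is the last observation, and $\widetilde Y_i$ takes its $\ell$-th component from the $\ell$-th observation. Thus $Y_i\sim P_\mu$, $\widetilde Y_i\sim Q_\mu$, and all these variables are independent. Put
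\[
\widehat f(x)=\frac1m\sum_{i=m+1}^{2m}\big(K(Y_i,x)-K(\widetilde Y_i,x)\big),\qquad U_i=\widehat f(Y_i)-\widehat f(\widetilde Y_i),
\]
and
\begin{equation}\label{stat}
T_n(\theta)=\frac{\sum_{i=1}^m(U_i-\theta)}{\big(\sum_{i=1}^m(U_i-\theta)^2\big)^{1/2}},
\end{equation}
with $0/0=0$. The test statistic is $T_n=T_n(0)$. We denote by $\Phi$ the standard normal distribution function.

\begin{thm}\label{upper}
Assume $(\mathscr{A}_1)$ and $(\mathscr{A}_2)$.

\noindent (i) Under $\mathscr{H}_0$, $\PP(T_n>t)\leq e^{-t^2/2}$ for every $t>0$.

\noindent (ii) Let $\theta_n=\int\widehat f\,d(P_\mu-Q_\mu)$, which is zero under $\mathscr{H}_0$. As $n\rightarrow+\infty$,
\[
\sup_{\mu\in\mathcal{M}}\ \sup_{t\in\mathbb{R}}\big|\PP\big(T_n(\theta_n)\leq t\big)-\Phi(t)\big|\leq n^{-1/2+o(1)}.
\]

\noindent (iii) Under $\mathscr{H}_1$, for every $t>0$,
\[
\PP(T_n\leq t)\leq C(1+t^2)\,\frac{\rho_n^2}{\chi^2(\mu)}.
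\]
\end{thm}

\noindent Rejecting $\mathscr{H}_0$ when $T_n>\Phi^{-1}(1-\alpha)$ therefore gives a test of asymptotic size $\alpha$, uniformly over the null hypothesis. The threshold $\sqrt{2\log(1/\alpha)}$ gives level $\alpha$ for every $n$. By (\ref{div}), both tests reach any prescribed power as soon as $\TV(\mu)$, $\sqrt{I(\mu)}$ or $\chi(\mu)$ exceeds a constant multiple of $\rho_n$. The next theorem shows that $\rho_n$ is the minimax separation rate for each of these three quantities.

\begin{thm}\label{lower}
For every $\eta>0$ there is $c=c(d,s,R,\eta)>0$ with the following property. For every $n$ and every test of level $\alpha$, there is $\mu\in\mathcal{M}$ with $\TV(\mu)\geq c\rho_n$ against which the power is at most $\alpha+\eta$. Moreover, $\mu$ can be chosen so that any $d-1$ of the variables are jointly independent.
\end{thm}

\noindent With a smaller $J$, the same polynomials serve for estimation.

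\begin{prop}\label{estim}
Assume $(\mathscr{A}_1)$ and $(\mathscr{A}_2)$. There are estimators $\widehat p$ and $\widehat I$ such that, for all $\mu\in\mathcal{M}$,
\[
\E\Vert\widehat p-p_\mu\Vert_2^2\leq Cn^{-2s/(2s+1)},\qquad \E\big|\widehat I-I(\mu)\big|\leq C\big(n^{-1/2}+n^{-2s/(2s+1)}\big).
\]
\end{prop}

\noindent The first rate is optimal. Indeed, $\Vert p_{\delta_z}-p_{\delta_{z'}}\Vert_2\geq\Vert z-z'\Vert$ by (\ref{coef}), and $n^{-2s/(2s+1)}$ is the order of the minimax risk for estimating a deterministic $z\in\mathcal{E}$ (Tsybakov (2009), Chapter 3).

\bigskip

\noindent\textbf{Remark 1.} The list of retained types does not depend on the data. Given this list, Lemma \ref{approx} shows that $T_n$ uses $O(N)$ coordinates of each curve and is computed in $O(nN)$ operations, which is $o(n^2)$ when $s>1/4$. For the Haar basis, these coordinates only require the values of the $X^{(\ell)}$ on a dyadic grid of $O(N)$ points.

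\bigskip

\noindent\textbf{Remark 2.} The test does not use $R$. If $s$ is only known to lie in a compact subinterval of $]0,+\infty[$, one can run it for $O(\log n)$ values of $s$ spaced $1/\log n$ apart and apply Bonferroni's correction to (i). Our constants are bounded on such intervals, so by (iii) this costs at most a factor $\sqrt{\log\log n}$ in the rate. The constants grow quickly with $d$ and $R$, and we make no claim for a noise level tending to zero.

\vskip 4mm

\noindent 4. COMPARISON WITH TESTS BASED ON $d$HSIC

\vskip 3mm

\noindent We now examine what can be achieved with a deterministic kernel, which may depend on $n$, $d$, $s$ and $R$. The comparison is theoretical. Put $L_n=(\log n)^\kappa$ and consider the product of Mehler kernels
\begin{equation}\label{mehler}
K(x,x')=\prod_{\ell=1}^d\prod_{j=1}^{N_0}\frac{1}{\sqrt{1-w_j^2}}\exp\bigg(\frac{2w_jx_{\ell j}x'_{\ell j}-w_j^2\big(x_{\ell j}^2+(x'_{\ell j})^2\big)}{2(1-w_j^2)}\bigg),
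\end{equation}
where
\[
N_0=\lceil n^{2/(4s+1)}\rceil,\qquad w_j=\omega\,j^{-1/2-\delta},\qquad \omega=\tfrac15L_n^{-1/(4s)},\qquad \delta=\frac{L_n}{\log n}.
\]
Up to a factor of the form $g(x)g(x')$, this is a Gaussian kernel for a weighted norm.

For a general kernel, let $\sigma_K(\mu)$ be the distance in $L^2(Q_\mu\otimes Q_\mu)$ from $K$ to the span of the functions of the form $g(x^{(\ell)},x')$ or $g(x,x'^{(\ell)})$, $1\leq\ell\leq d$. For a bounded product kernel and data drawn from $Q_\mu$, the weighted chi-square limit of $n$ times the empirical $d$HSIC has variance $2\sigma_K(\mu)^2$. So $nD_K(\mu)/\sigma_K(\mu)$ is the signal-to-noise ratio of the criterion.

\begin{thm}\label{fixed}
Assume $(\mathscr{A}_1)$ and $(\mathscr{A}_2)$.

\noindent (i) Let $T_n$ be computed with the kernel (\ref{mehler}). Then Theorem \ref{upper}(i) still holds. For every $t>0$, $\PP(T_n>t)\rightarrow1$ uniformly over the $\mu\in\mathcal{M}$ such that $\chi(\mu)\geq\rho_ne^{CL_n}$.

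\noindent (ii) Let $n\geq C$, and let $K$ be any kernel that belongs to $L^2(P_\mu\otimes P_\nu)$ for all $\mu,\nu\in\mathcal{M}$. There is $\mu\in\mathcal{M}$ such that
\[
\TV(\mu)\geq\rho_ne^{cL_n}\qquad\textrm{and}\qquad n|D_K(\mu)|\leq e^{-cL_n}\sigma_K(\mu).
\]

\noindent (iii) Let $K$ be the measurable kernel of a separable reproducing kernel Hilbert space, with $K(x,x)\leq1$. For every $r\in\,]0,1[$ there is $\mu\in\mathcal{M}$ such that $\TV(\mu)\geq cr$ and $D_K(\mu)\leq Cr^{2+1/s}$.
\end{thm}

\noindent Parts (ii) and (iii) are statements about the size of the criterion. By (ii), every deterministic kernel has a vanishing signal-to-noise ratio at some alternative against which the test of Section 3 has power tending to one. By (i), the order $L_n$ of the exponent is sharp.

Part (iii) applies to a bounded kernel that does not change with $n$. The statistic of Pfister et al. (2018) then fluctuates on the scale $n^{-1}$, and $d$HSIC can be negligible on this scale at any distance $o(n^{-s/(2s+1)})$. The statistic of Manfoumbi Djonguet and Nkiet (2022) fluctuates on the scale $n^{-1/2}$, and the corresponding distance is $o(n^{-s/(4s+2)})$. For $s=1$ these exponents are $1/3$ and $1/6$, while the optimal one is $2/5$.

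\vskip 4mm

\noindent 5. PROOFS

\vskip 3mm

\noindent 5.1. PRELIMINARY RESULTS

\vskip 3mm

\noindent We shall use Nelson's hypercontractive inequality (Janson (1997), Chapter 5): for $q\geq2$,
\begin{equation}\label{hyper}
\Big\Vert\sum_\beta f_\beta h_\beta\Big\Vert_q^2\leq\sum_\beta(q-1)^{|\beta|}f_\beta^2.
\end{equation}
In the first two lemmas, $(u_i)$ is an arbitrary fixed basis.

\begin{lem}\label{basic}
Let $\mu,\nu\in\mathcal{M}$, and let $\bar z$ be the mean of $\nu$. Then $\Vert p_\mu\Vert_2\leq e^{M/2}$, $p_\nu(x)\geq e^{\langle\bar z,x\rangle-M/2}$, and
\[
\chi^2(P_\mu,P_\nu)\leq e^{3M/2}\sum_\beta3^{|\beta|}\big(c_\beta(\mu)-c_\beta(\nu)\big)^2.
\]
\end{lem}
\noindent\textit{Proof}. We have $\Vert z\Vert^2\leq M$ on $\mathcal{E}^d$ and $\Vert p_{\delta_z}\Vert_2=e^{\Vert z\Vert^2/2}$. The first two claims follow from the inequalities of Minkowski and Jensen. Then, by the Cauchy-Schwarz inequality,
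\[
\chi^2(P_\mu,P_\nu)\leq e^{M/2}\int(p_\mu-p_\nu)^2e^{-\langle\bar z,x\rangle}d\gamma\leq e^{M/2+\Vert\bar z\Vert^2}\Vert p_\mu-p_\nu\Vert_4^2,
\]
and we apply (\ref{hyper}) with $q=4$. \hfill $\Box$

\begin{lem}\label{power}
Let $K=\sum_\beta w_\beta\,h_\beta\otimes h_\beta$ be a deterministic kernel with $w_\beta\geq0$ and $\sum3^{|\beta|}w_\beta<+\infty$. Put $v_K^2=e^M\sum9^{|\beta|}w_\beta^2$. Then $D_K(\mu)=\sum w_\beta\Delta_\beta^2$. If this number is positive, the statistic (\ref{stat}) computed with $K$ satisfies, for $t>0$,
\[
\PP(T_n\leq t)\leq48(1+t^2)\frac{v_K}{mD_K(\mu)}.
\]
\end{lem}
\noindent\textit{Proof}. Let $\Psi=(\sqrt{w_\beta}\,h_\beta)_\beta$. For $\nu\in\mathcal{M}$, Lemma \ref{basic} and (\ref{hyper}) give
\begin{equation}\label{second}
\int h_\beta^2\,dP_\nu\leq e^{M/2}\Vert h_\beta\Vert_4^2\leq e^{M/2}3^{|\beta|}.
\end{equation}
Hence the $F_i=\Psi(Y_i)-\Psi(\widetilde Y_i)$ are i.i.d. square integrable vectors of $\ell^2$. Their mean $g=(\sqrt{w_\beta}\Delta_\beta)_\beta$ has squared norm $D=D_K(\mu)$.

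The function $h_\beta\otimes h_\beta$ is a Hermite polynomial of degree $2|\beta|$ for $\gamma\otimes\gamma$. So, for $\nu,\nu'\in\mathcal{M}$,
\[
\iint K^2\,dP_\nu\,dP_{\nu'}\leq e^M\Vert K\Vert^2_{L^4(\gamma\otimes\gamma)}\leq v_K^2.
\]
The operator $S=\E(F_1\otimes F_1)$ therefore satisfies $\Vert S\Vert_{HS}^2=\E\langle F_1,F_2\rangle^2\leq16v_K^2$. The same bound holds for $\Gamma=S-g\otimes g$, because $0\preceq\Gamma\preceq S$.

Let $\overline F$ and $\overline F'$ be the averages of the first $m$ and the last $m$ vectors $F_i$. Then $U_i=\langle F_i,\overline F'\rangle$, and $\overline U=m^{-1}\sum_{i\leq m}U_i=\langle\overline F,\overline F'\rangle$ has mean $D$. Put $\epsilon=v_K/(mD)$; we may assume that $\epsilon\leq1/4$. Since $\E(\overline F\otimes\overline F)=g\otimes g+\Gamma/m$, we get
\begin{align*}
Var(\overline U)&=\frac{2\langle g,\Gamma g\rangle}{m}+\frac{\Vert\Gamma\Vert_{HS}^2}{m^2}\leq(8\epsilon+16\epsilon^2)D^2\leq12\epsilon D^2,\\
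\E\Big(\frac1{m^2}\sum_{i=1}^mU_i^2\Big)&=\frac{\langle g,Sg\rangle}{m}+\frac{\mathrm{tr}(S\Gamma)}{m^2}\leq(4\epsilon+16\epsilon^2)D^2\leq8\epsilon D^2.
\end{align*}
We have $T_n>t$ as soon as $\overline U>D/2$ and $m^{-2}\sum_{i\leq m}U_i^2\leq D^2/(4t^2)$. By the inequalities of Chebyshev and Markov, this fails with probability at most $48\epsilon+32t^2\epsilon$. \hfill $\Box$

\bigskip

\noindent The next three lemmas concern the construction of Section 3, for any $J$ satisfying (\ref{J}). We write $z_V$ for the projection of $z$ on a cell $V$, and put $\Sigma_V=\int z_V\otimes z_V\,d\mu(z)$. Each cell involves only one variable, so $\Sigma_V$ is unchanged when $\mu$ is replaced by $\mu^\otimes$. Expectations are taken over the pilot sample.

\begin{lem}\label{pca}
For every residual cell $V$ of level $a$, $\E\Vert\Sigma_V\Vert_{op}\leq C\,2^{-2sa-b_a/2}$.
\end{lem}
\noindent\textit{Proof}. Let $V=V^-_{\ell a}\neq\{0\}$, and let $\Sigma$ be the second moment matrix of the projection of $Z$ on $\mathcal{H}_{\ell a}$. Its trace is at most $R^22^{-2sa}$, which settles the case $a>J$.

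Let $a\leq J$, $r=\lfloor2^{a/2}\rfloor$ and $\epsilon=\Vert\widehat S_{\ell a}-\mathrm{Id}-\Sigma\Vert_{op}$. Denote by $\lambda_{r+1}$ the $(r+1)$-th largest eigenvalue. For a unit vector $u\in V$, Weyl's inequality gives
\[
\langle u,\Sigma u\rangle\leq\lambda_{r+1}(\widehat S_{\ell a}-\mathrm{Id})+\epsilon\leq\lambda_{r+1}(\Sigma)+2\epsilon\leq R^22^{-2sa-a/2}+2\epsilon.
\]
For centred i.i.d. vectors of $\mathbb{R}^p$ whose linear forms have sub-Gaussian norm at most $A$ times their $L^2$ norm, the empirical second moment matrix has expected error in operator norm at most an absolute constant times $A^2(\sqrt{p/m}+p/m)$ times the norm of the true matrix (Vershynin (2018), Theorem 4.7.1). Our vectors become centred when multiplied by independent random signs, which leaves $\widehat S_{\ell a}$ unchanged. They are sums of a standard normal vector and a vector of norm at most $R$, and their second moment matrix lies between $\mathrm{Id}$ and $(1+R^2)\mathrm{Id}$. So $A\leq C$. Using $2^a\leq m$ and (\ref{J}),
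\[
\E\epsilon\leq C\sqrt{2^a/m}\leq C\,2^{-2sa}\,2^{-(2s+1/2)(J-a)}\leq C\,2^{-2sa-(J-a)/2}.
\]
The result follows since $b_a=\min(a,J-a)$. \hfill $\Box$

\begin{lem}\label{count}
For every $\Lambda\geq1$ there is a constant $C_\Lambda$, depending only on $(\Lambda,d,s)$, such that
\[
\sum_\tau\Lambda^{k(\tau)}\min\big(N_\tau/N,\ N^{2s}\varepsilon_\tau\big)\leq C_\Lambda.
\]
\end{lem}
\noindent\textit{Proof}. Write $k=k(\tau)$, $y=a(\tau)-2J$ and $b=\max(b^+(\tau),b^-(\tau))$. Then
\[
N_\tau/N=2^{y-b^+(\tau)/2},\qquad N^{2s}\varepsilon_\tau=2^{-2sy-b^-(\tau)/2}/k!.
\]
The minimum of these numbers is at most their geometric mean with weights $\vartheta$ and $1-\vartheta$, in which $2^y$ has the exponent $(2s+1)\vartheta-2s$. If $y\geq0$ we take $\vartheta=s/(2s+1)$, and this exponent is $-s$. If $y<0$ we take $\vartheta=(4s+1)/(4s+2)$, and it is $1/2$. Both values of $\vartheta$ lie in $]0,1[$. Hence there is $c_0=c_0(s)>0$ such that
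\begin{equation}\label{minb}
\min\big(N_\tau/N,\ N^{2s}\varepsilon_\tau\big)\leq\big(k!\,2^{|y|+b}\big)^{-c_0}.
\end{equation}

We now count the types with given $(k,y,b)$. View $\tau$ as a multiset of $k$ cells, and remove one element of the highest level. The level $a$ of any remaining element satisfies $2a\leq a(\tau)=2J+y$. If $a\leq J$, it also satisfies $\min(a,J-a)\leq b$. Therefore
\[
a\in[0,b]\cup[J-b,J+|y|].
\]
The remaining $k-1$ elements are thus taken from a set of at most $q=4d(b+|y|+1)$ cells, a number that does not depend on $J$. The number of such multisets is at most the coefficient of $u^{k-1}$ in $(1-u)^{-q}$, hence at most $u^{-k}(1-u)^{-q}$ for every $u\in\,]0,1[$. Once they are chosen, $y$ determines the level of the removed element, which leaves at most $2d$ possibilities for it.

Fix $u$ so small that $(1-u)^{-4d}\leq2^{c_0/2}$. By (\ref{minb}), the sum in the lemma is at most
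\[
2d\,2^{c_0/2}\sum_{k\geq1}\frac{(\Lambda/u)^k}{(k!)^{c_0}}\ \sum_{y\in\mathbb{Z}}\ \sum_{b\geq0}2^{-c_0(|y|+b)/2},
\]
which is finite. \hfill $\Box$

\begin{lem}\label{approx}
For every $\Lambda\geq1$, $\sum_{\beta\in\mathcal{B}}\Lambda^{|\beta|}\leq C_\Lambda N$. Every $\beta\in\mathcal{B}$ satisfies $|\beta|!\leq N^{2s+1}$. Moreover, for $\nu=\mu$ and for $\nu=\mu^\otimes$,
\[
\E\sum_{\beta\notin\mathcal{B},\,\beta\neq0}3^{|\beta|}c_\beta(\nu)^2\leq CN^{-2s}.
\]
\end{lem}
\noindent\textit{Proof}. A cell of level $a$ has dimension at most $2^a$, and a principal cell has dimension at most $2^{a/2}\leq2^{a-b_a/2}$. So at most $\prod_V(\dim V)^{\tau_V}\leq N_\tau$ multi-indices have type $\tau$. For a retained type the minimum in Lemma \ref{count} equals $N_\tau/N$, and this gives the first claim. The second one follows from $1\leq N_\tau\leq N^{2s+1}\varepsilon_\tau\leq N^{2s+1}/k(\tau)!$.

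For the last claim, fix $\tau$ and put $k=k(\tau)$ and $\tau!=\prod_V\tau_V!$. By (\ref{coef}) and the multinomial theorem,
\[
A_\tau:=\sum_{\beta\textrm{ of type }\tau}c_\beta(\nu)^2=\frac1{\tau!}\Big\Vert\int\bigotimes_Vz_V^{\otimes\tau_V}\,d\nu(z)\Big\Vert^2.
\]
On $\mathcal{E}^d$ we have $\sum_V2^{2sa_V}\Vert z_V\Vert^2\leq M$. Keeping one term in the expansion of the $k$-th power of this sum, we obtain
\begin{equation}\label{multi}
\frac1{\tau!}\prod_V\Vert z_V\Vert^{2\tau_V}\leq2^{-2sa(\tau)}\frac{M^k}{k!}.
\end{equation}
If $b^-(\tau)=0$, this already gives $A_\tau\leq M^k\varepsilon_\tau$.

Otherwise, choose a residual cell $V_0$ with $\tau_{V_0}\geq1$ that attains $b^-(\tau)$. Let $\tau'$ be obtained by lowering $\tau_{V_0}$ by one, and put $\Xi(z)=\bigotimes_Vz_V^{\otimes\tau'_V}$, with $\Xi=1$ if $\tau'=0$. For each coordinate $\Xi_i$ of $\Xi$, the Cauchy-Schwarz inequality gives
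\[
\Big\Vert\int z_{V_0}\Xi_i\,d\nu\Big\Vert^2=\sup_{\Vert u\Vert=1}\Big(\int\langle u,z_{V_0}\rangle\Xi_i\,d\nu\Big)^2\leq\Vert\Sigma_{V_0}\Vert_{op}\int\Xi_i^2\,d\nu.
\]
We sum over $i$, use $\tau!\geq\tau'!$, and apply (\ref{multi}) to $\tau'$. This yields
\[
A_\tau\leq\Vert\Sigma_{V_0}\Vert_{op}\ 2^{-2s(a(\tau)-a_{V_0})}\frac{M^{k-1}}{(k-1)!},
\]
and Lemma \ref{pca} gives $\E A_\tau\leq CkM^{k-1}\varepsilon_\tau$.

In both cases $\E A_\tau\leq C^k\varepsilon_\tau$. For a type that is not retained, the minimum in Lemma \ref{count} equals $N^{2s}\varepsilon_\tau$. That lemma, with $\Lambda=3C$, ends the proof. \hfill $\Box$

\vskip 4mm

\noindent 5.2. PROOF OF THEOREM \ref{upper}

\vskip 3mm

\noindent (i) Under $\mathscr{H}_0$ and given $\widehat f$, the variables $U_1,\dots,U_m$ are independent and symmetric. Given also their absolute values, $T_n$ is a combination of independent random signs whose squared coefficients sum to at most one. Hoeffding's inequality gives the result, whatever the kernel.

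\medskip

\noindent (ii) The set $\mathcal{B}$ contains the linear terms of level $0$. Their coefficients in $\widehat f$ have continuous distributions, so $\widehat f$ is almost surely a nonconstant polynomial. By Lemma \ref{approx}, its degree is at most a deterministic number $k_n=o(\log n)$. We argue conditionally on $\widehat f$; the $U_i$ are then i.i.d. with mean $\theta_n$.

The measures $\mu$ and $\mu^\otimes$ have the same mean $\bar z$. Let $\bar\gamma$ be the translate of $\gamma$ by $\bar z$, and let $f_0$ and $\varsigma^2>0$ be the mean and the variance of $\widehat f$ under $\bar\gamma$. By Lemma \ref{basic}, $P_\mu\geq e^{-M/2}\bar\gamma$, hence $Var(U_1)\geq e^{-M/2}\varsigma^2$. By Minkowski's inequality, the densities of $P_\mu$ and $Q_\mu$ with respect to $\bar\gamma$ have norm at most $\sup_{z\in\mathcal{E}^d}e^{\Vert z-\bar z\Vert^2/2}\leq e^{2M}$ in $L^2(\bar\gamma)$. Translation preserves the degree, so (\ref{hyper}) with $q=6$ gives
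\[
\int|\widehat f-f_0|^3\,d(P_\mu+Q_\mu)\leq2e^{2M}\Vert\widehat f-f_0\Vert^3_{L^6(\bar\gamma)}\leq2e^{2M}5^{3k_n/2}\varsigma^3.
\]
Therefore
\[
\frac{\E|U_1-\theta_n|^3}{Var(U_1)^{3/2}}\leq C\,5^{3k_n/2}=n^{o(1)}.
\]
The Kolmogorov distance between a self-normalized sum of $m$ centred i.i.d. variables and the standard normal distribution is at most an absolute constant times this ratio divided by $\sqrt m$ (Shao (2005)). Integrating over $\widehat f$ proves (ii).

\medskip

\noindent (iii) Put $y=e^{-3M/2}\chi^2(\mu)$ and $R_n=\sum_{\beta\notin\mathcal{B}}3^{|\beta|}\Delta_\beta^2$. Lemma \ref{basic} gives $D_K(\mu)\geq y-R_n$. Lemma \ref{approx} gives $\E R_n\leq CN^{-2s}$ and
\[
v_K^2=e^M\sum_{\beta\in\mathcal{B}}81^{|\beta|}\leq CN.
\]
We bound $\PP(R_n>y/2)$ by Markov's inequality. On the complementary event, we apply Lemma \ref{power} conditionally on the pilot sample. This gives
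\[
\PP(T_n\leq t)\leq\frac{CN^{-2s}}{y}+\frac{C(1+t^2)\sqrt N}{my}.
\]
As $J$ is the largest integer satisfying (\ref{J}), both $N^{-2s}$ and $\sqrt N/m$ are at most $C\rho_n^2$. \hfill $\Box$

\vskip 4mm

\noindent 5.3. PROOF OF THEOREM \ref{lower}

\vskip 3mm

\noindent We use the random sign prior of Ingster. Let $N_0=\lceil n^{2/(4s+1)}\rceil$ and $r=c_1N_0^{-s}$, with $0<c_1\leq\min(R,1/2)$. Let $\zeta=rN_0^{-1/2}\sum_{j\leq N_0}\pm\varphi_j$, which belongs to $\mathcal{E}$ for all choices of the signs. With independent uniform signs $\epsilon_2,\dots,\epsilon_d$, define $\mu_\zeta$ by
\[
Z^{(1)}=\epsilon_2\cdots\epsilon_d\,\zeta,\qquad Z^{(\ell)}=R\epsilon_\ell\varphi_1\quad(\ell\geq2).
\]
Any $d-1$ of these variables are jointly independent. The distribution $P_0$ of $X$ obtained with $\zeta=0$ satisfies $\mathscr{H}_0$. With $g(x)=\prod_{\ell\geq2}\tanh(Rx_{\ell1})$, we have
\[
\frac{dP_{\mu_\zeta}}{dP_0}(x)=e^{-r^2/2}\big(\cosh\langle\zeta,x^{(1)}\rangle+g(x)\sinh\langle\zeta,x^{(1)}\rangle\big),
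\]
and the first term on the right is $dQ_{\mu_\zeta}/dP_0$. For a standard normal variable $G$ and $z\geq0$,
\begin{equation}\label{sinh}
\E\big|e^{-z^2/2}\sinh(zG)\big|=2\Phi(z)-1,\qquad \E\big(e^{-z^2/2}\sinh(zG)\big)^2=\sinh(z^2).
\end{equation}
Hence $2\,\TV(\mu_\zeta)=(2\Phi(R)-1)^{d-1}(2\Phi(r)-1)\geq c\,c_1\rho_n$.

Let $\zeta$ and $\zeta'$ have independent uniform signs. Put $\xi=\langle\zeta,\zeta'\rangle$ and $q=\int g^2dP_0\in[0,1]$. The inner product in $L^2(P_0)$ of the two corresponding likelihood ratios is $\cosh\xi+q\sinh\xi$. This is positive, and it is at most $e^{q\xi+\xi^2/2}$ by Hoeffding's lemma. Also $\E e^{\lambda\xi}\leq e^{\lambda^2r^4/(2N_0)}$ for all real $\lambda$, and $n^2r^4/N_0\leq c_1^4$. If $\overline P$ is the average of $P_{\mu_\zeta}^{\otimes n}$ over the signs and $G$ is independent of $\xi$, it follows that
\begin{align*}
1+\chi^2(\overline P,P_0^{\otimes n})&\leq\E e^{nq\xi+n\xi^2/2}=\E e^{(nq+\sqrt nG)\xi}\\
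&\leq\E e^{(n^2+nG^2)r^4/N_0}\leq e^{c_1^4}(1-2c_1^4)^{-1/2}.
\end{align*}
For $c_1$ small enough, the total variation distance between $\overline P$ and $P_0^{\otimes n}$ is thus at most $\eta$. The power of a test of level $\alpha$, averaged over $\zeta$, is then at most $\alpha+\eta$. \hfill $\Box$

\vskip 4mm

\noindent 5.4. PROOF OF PROPOSITION \ref{estim}

\vskip 3mm

\noindent Take the largest $J$ such that $N^{2s+1}\leq m$; it satisfies (\ref{J}). Let $\widehat c_\beta$ be the average of $h_\beta$ over $X_{m+1},\dots,X_{2m}$, and put $\widehat p=1+\sum_{\beta\in\mathcal{B}}\widehat c_\beta h_\beta$. The norm defined by $\Vert\sum f_\beta h_\beta\Vert_*^2=\sum3^{|\beta|}f_\beta^2$ does not depend on the basis $(u_i)$, and it dominates $\Vert\cdot\Vert_2$. By (\ref{second}) and Lemma \ref{approx},
\[
\E\Vert\widehat p-p_\mu\Vert_*^2\leq\frac{e^{M/2}}{m}\sum_{\beta\in\mathcal{B}}9^{|\beta|}+CN^{-2s}\leq C\Big(\frac Nm+N^{-2s}\Big)\leq Cn^{-2s/(2s+1)}.
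\]

Fix a sequence in $\{p_\nu:\nu\in\mathcal{M}\}$ that is dense for $\Vert\cdot\Vert_*$. Let $p_{\widehat\mu}$ be its first element that minimizes the distance to $\widehat p$ up to $1/n$. Then $\Vert p_{\widehat\mu}-p_\mu\Vert_*\leq2\Vert\widehat p-p_\mu\Vert_*+1/n$, and Lemma \ref{basic} gives
\[
\E\chi^2(P_\mu,P_{\widehat\mu})\leq Cn^{-2s/(2s+1)}.
\]
Let $\widehat I$ be the average of $\psi=\log(dP_{\widehat\mu}/dQ_{\widehat\mu})$ over $X_{2m+1},\dots,X_{3m}$. Denoting marginals by a superscript, we have
\[
\int\psi\,dP_\mu-I(\mu)=\sum_{\ell=1}^d\mathrm{KL}\big(P_\mu^{(\ell)},P_{\widehat\mu}^{(\ell)}\big)-\mathrm{KL}(P_\mu,P_{\widehat\mu}).
\]
Each of these divergences is at most $\chi^2(P_\mu,P_{\widehat\mu})$, which bounds the conditional bias. Finally, for any $\nu\in\mathcal{M}$ with mean $\bar z$, Lemma \ref{basic} and the inequality $\log y\leq\sqrt y$ give
\[
(\log p_\nu(x))^2\leq p_\nu(x)+\big(|\langle\bar z,x\rangle|+M/2\big)^2.
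\]
So $\int\psi^2dP_\mu\leq C$, and the conditional variance of $\widehat I$ is at most $C/m$. \hfill $\Box$

\vskip 4mm

\noindent 5.5. PROOF OF THEOREM \ref{fixed}

\vskip 3mm

\noindent (i) The proof of Theorem \ref{upper}(i) applies to every kernel. For the power, we take for $(u_i)$ the coordinate basis. By Mehler's formula, (\ref{mehler}) has the form required in Lemma \ref{power}, with $w_\beta=\prod_{\ell,j}w_j^{\beta_{\ell j}}$ if $\beta$ only involves frequencies $j\leq N_0$, and $w_\beta=0$ otherwise. Since $9w_j^2\leq1/2$ and $\omega^2/\delta=L_n/25$,
\[
v_K^2=e^M\prod_{j\leq N_0}(1-9w_j^2)^{-d}\leq\exp\Big(M+18d\,\omega^2\Big(1+\frac1{2\delta}\Big)\Big)\leq e^{CL_n}.
\]
Put $\pi_\beta=\prod_{\ell,j}j^{2s\beta_{\ell j}}$. From (\ref{coef}) and Jensen's inequality we get, for every $\Lambda>0$,
\begin{equation}\label{smooth}
\sum_\beta\Lambda^{|\beta|}\pi_\beta\Delta_\beta^2\leq4\sup_{z\in\mathcal{E}^d}\exp\Big(\Lambda\sum_{\ell,j}j^{2s}z_{\ell j}^2\Big)\leq4e^{\Lambda M}.
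\end{equation}
So the multi-indices that involve a frequency $j>N_0$ contribute at most $4e^{3M}N_0^{-2s}\leq C\rho_n^2$ to $\sum3^{|\beta|}\Delta_\beta^2$.

For the other ones, let $q=4s/(1+2\delta)$ and $\vartheta=q/(1+q)$, so that $w_\beta^{-q}=\omega^{-q|\beta|}\pi_\beta$. By H\"older's inequality, their contribution is at most
\[
D_K(\mu)^\vartheta\Big(\sum_\beta\big(3^{1+q}\omega^{-q}\big)^{|\beta|}\pi_\beta\Delta_\beta^2\Big)^{1-\vartheta}\leq e^{CL_n}D_K(\mu)^\vartheta,
\]
where we used (\ref{smooth}) and $\omega^{-q}\leq\omega^{-4s}\leq CL_n$. Lemma \ref{basic} now gives
\[
\chi^2(\mu)\leq C\rho_n^2+e^{CL_n}D_K(\mu)^\vartheta.
\]
If $\chi(\mu)\geq\rho_ne^{AL_n}$ for a large enough constant $A$, then $D_K(\mu)^\vartheta\geq\rho_n^2e^{AL_n}$. Since $\vartheta\leq1$ and $2\kappa/\vartheta=1+\kappa\delta/s\leq1+2\delta$, this implies $D_K(\mu)\geq n^{-1}e^{(A-2)L_n}$. For $A$ large enough, $v_K/(mD_K(\mu))$ therefore tends to zero uniformly, and Lemma \ref{power} concludes.

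\medskip

\noindent (ii) For a set $S$ of $k\geq1$ frequencies, put $z_j=Rj^{-s}k^{-1/2}$. With independent uniform signs $\epsilon_j$, define $\mu_S\in\mathcal{M}$ by
\[
Z^{(1)}=\sum_{j\in S}\epsilon_jz_j\varphi_j,\qquad Z^{(2)}=R\Big(\prod_{j\in S}\epsilon_j\Big)\varphi_1,\qquad Z^{(\ell)}=0\quad(\ell\geq3).
\]
The density of $P_{\mu_S}-Q_{\mu_S}$ with respect to $\gamma$ is
\[
g_S(x)=e^{-R^2/2}\sinh(Rx_{21})\prod_{j\in S}e^{-z_j^2/2}\sinh(z_jx_{1j}).
\]
By parity, the $g_S$ are orthogonal in $L^2(\gamma)$ to each other and to every function of a single $x^{(\ell)}$. Moreover, $D_K(\mu_S)$ is the inner product of $K$ and $g_S\otimes g_S$ in $L^2(\gamma\otimes\gamma)$, and $Q_{\delta_0}=\gamma$. Bessel's inequality gives
\[
\sum_S\frac{D_K(\mu_S)^2}{\Vert g_S\Vert_2^4}\leq\sigma_K(\delta_0)^2.
\]
Each $\mu_S$ is centred, so $Q_{\mu_S}\geq e^{-M/2}\gamma$ by Lemma \ref{basic}, and $\sigma_K(\delta_0)\leq e^{M/2}\sigma_K(\mu_S)$. Hence every nonempty finite family $\mathcal{S}$ contains a set $S$ such that
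\begin{equation}\label{pigeon}
|D_K(\mu_S)|\leq e^{M/2}\,\sigma_K(\mu_S)\,\Vert g_S\Vert_2^2\,|\mathcal{S}|^{-1/2}.
\end{equation}

For integers $k\geq2$ and $A\geq2k^2$, let $\mathcal{S}$ consist of the sets of $k$ frequencies whose levels are distinct and add up to $A$. Any $k-1$ distinct levels below $\lfloor A/k\rfloor$ are completed by exactly one larger level, and each choice of levels gives $2^A$ sets. So
\[
|\mathcal{S}|\geq2^A\binom{\lfloor A/k\rfloor}{k-1}\geq2^A\Big(\frac A{2k^2}\Big)^{k-1}.
\]
Put $y=k^{-k}2^{-2sA}$. For $S\in\mathcal{S}$ we have $2^A\leq\prod_{j\in S}j<2^{A+k}$ and $z_j\leq R$. By (\ref{sinh}), there is a constant $C_1\geq1$ such that
\[
\TV(\mu_S)^2\geq C_1^{-k}y,\qquad \Vert g_S\Vert_2^2\leq C_1^ky.
\]
Since $2^{-A/2}=(yk^k)^{1/(4s)}$ and $1+1/(4s)=1/(2\kappa)$, we also have
\begin{equation}\label{ratio}
y\,|\mathcal{S}|^{-1/2}\leq\sqrt A\,\Big(y\,\big(k(2/A)^\kappa\big)^k\Big)^{1/(2\kappa)}.
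\end{equation}

Take $k=\lfloor\eta L_n\rfloor$ for a small constant $\eta>0$, and let $A$ be the largest integer such that $y\geq(eC_1)^k\rho_n^2$. Then $\TV(\mu_S)^2\geq e^k\rho_n^2$ and $y\leq4^s(eC_1)^kn^{-2\kappa}$. As $\kappa<1/2$, we have $A\sim\kappa\log n/(s\log2)$, and $A\geq2k^2$ for large $n$. We also have $k(2/A)^\kappa\leq C_2\eta$ for large $n$, with $C_2$ independent of $\eta$. By (\ref{pigeon}) and (\ref{ratio}), some $S\in\mathcal{S}$ satisfies
\[
n|D_K(\mu_S)|\leq C\sqrt A\,\Big(C_1(eC_1C_2\eta)^{1/(2\kappa)}\Big)^k\sigma_K(\mu_S).
\]
We choose $\eta$ so that the number raised to the power $k$ is at most $e^{-2}$. The right-hand side is then at most $e^{-k}\sigma_K(\mu_S)$ for large $n$, which proves (ii).

\medskip

\noindent (iii) Bessel's inequality, applied to the Hilbert-valued function $x\mapsto K(x,\cdot)$, gives
\[
\sum_{j\geq1}\frac{D_K(\mu_{\{j\}})}{\Vert g_{\{j\}}\Vert_2^2}\leq\int K(x,x)\,d\gamma(x)\leq1.
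\]
Let $j_0=\lceil r^{-1/s}\rceil$. For some $j\in[j_0,2j_0[$ the $j$-th term is at most $1/j_0$. By (\ref{sinh}), this $j$ satisfies $D_K(\mu_{\{j\}})\leq Cj_0^{-2s-1}\leq Cr^{2+1/s}$ and $\TV(\mu_{\{j\}})\geq cj_0^{-s}\geq cr$. \hfill $\Box$

\vskip 4mm

\noindent BIBLIOGRAPHY

\vskip 3mm

\noindent Albert, M., B. Laurent, A. Marrel, and A. Meynaoui. 2022. Adaptive test of independence based on HSIC measures. \textit{Annals of Statistics} 50, 858--879.

\noindent Berrett, T.B., I. Kontoyiannis, and R.J. Samworth. 2021. Optimal rates for independence testing via U-statistic permutation tests. \textit{Annals of Statistics} 49, 2457--2490.

\noindent Delaigle, A., and A. Meister. 2021. Nonparametric density estimation for intentionally corrupted functional data. \textit{Statistica Sinica} 31, 1915--1934.

\noindent Diz-Castro, D., M. Febrero-Bande, and W. Gonz\'alez-Manteiga. 2026. Kernel-based independence and mean independence tests for weakly dependent data. ArXiv:2604.28104.

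\noindent Doss, N., Y. Wu, P. Yang, and H.H. Zhou. 2023. Optimal estimation of high-dimensional Gaussian location mixtures. \textit{Annals of Statistics} 51, 62--95.

\noindent Ingster, Yu.I., and I.A. Suslina. 2003. \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\noindent Janson, S. 1997. \textit{Gaussian Hilbert Spaces}. Cambridge University Press.

\noindent Kim, I., and A. Ramdas. 2024. Dimension-agnostic inference using cross U-statistics. \textit{Bernoulli} 30, 683--711.

\noindent Laumann, F., Z. Liu, and M. Barahona. 2026. A martingale kernel independence test. ArXiv:2605.22549.

\noindent Laumann, F., J. von K\"ugelgen, J. Park, B. Sch\"olkopf, and M. Barahona. 2023. Kernel-based independence tests for causal structure learning on functional data. ArXiv:2311.08743.

\noindent Li, T., and M. Yuan. 2019. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. ArXiv:1909.03302.

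\noindent Liu, Z., R.L. Peach, and M. Barahona. 2025. Permutation-free high-order interaction tests. In \textit{Proceedings of the 42nd International Conference on Machine Learning}.

\noindent Manfoumbi Djonguet, T.K., and G.M. Nkiet. 2022. Kernel-based method for joint independence of functional variables. ArXiv preprint.

\noindent Pfister, N., P. B\"uhlmann, B. Sch\"olkopf, and J. Peters. 2018. Kernel-based tests for joint independence. \textit{Journal of the Royal Statistical Society Series B} 80, 5--31.

\noindent Shao, Q.-M. 2005. An explicit Berry-Esseen bound for Student's $t$-statistic via Stein's method. In \textit{Stein's Method and Applications} (eds A.D. Barbour and L.H.Y. Chen), 143--155. Singapore University Press.

\noindent Shekhar, S., I. Kim, and A. Ramdas. 2023. A permutation-free kernel independence test. \textit{Journal of Machine Learning Research} 24(369), 1--68.

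\noindent Tsybakov, A.B. 2009. \textit{Introduction to Nonparametric Estimation}. Springer.

\noindent Vershynin, R. 2018. \textit{High-Dimensional Probability}. Cambridge University Press.

\noindent Wu, Y., and P. Yang. 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. \textit{Annals of Statistics} 48, 1981--2007.

\noindent Wynne, G., and A.B. Duncan. 2022. A kernel two-sample test for functional data. \textit{Journal of Machine Learning Research} 23(73), 1--51.

\end{document}
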